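\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\M}{\bs{M}}
\newcommand{\Ms}{\bs{M}^\star}
\newcommand{\X}{\bs{X}}
\newcommand{\Sel}{\bs{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\best}{best}
\newenvironment{myproof}{\begin{proof}}{\qed\end{proof}}

\title{A Direct Coupling Approach to $(1,\lambda)$-ES Linear Optimization under a Linear Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chotard and Hole\v{n}a studied a $(1,\lambda)$-ES with constant step-size and non-normal random steps, maximizing a linear function under a linear constraint handled by resampling. They gave conditions for the distance to the constraint to be an ergodic, or geometrically ergodic, Markov chain, and deduced divergence at constant speed. Their proof rests on four theorems from the stability theory of Markov chains. We give a short proof that uses none of this theory and never computes the density of the selected step. If two runs share their random steps, the larger of their distances to the constraint decreases on average once it is large. This yields a one-step inequality from which both ergodicity statements follow, and Birkhoff's theorem then gives the divergence. Two integrability points in the original statements need correcting, as we show by examples.
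\end{abstract}

\section{Introduction}

Evolution Strategies (ES) optimize a function by comparing its values at randomly perturbed points. In a $(1,\lambda)$-ES, a parent produces $\lambda$ children by adding random steps and is replaced by the best of them. A constraint can be enforced by drawing each child again until it is feasible. The basic test of this method is a linear function with one linear constraint, on which the function value should tend to infinity.

Arnold \cite{arnold} analysed this problem for normal steps, assuming that the distance to the constraint has a stationary limit distribution. Chotard, Auger and Hansen \cite{cah14,cah15} proved that it does when the step-size is constant. Chotard and Hole\v{n}a \cite[Propositions 2 and 3]{ch} extended ergodicity and divergence to steps with a continuous positive density, and this is the result considered here. All the proofs we know follow one plan. They compute the density of the selected step, derive minorization and drift conditions from it, and appeal to the theory of Meyn and Tweedie \cite{mt}. In \cite{ch}, Theorems 9.1.8, 14.0.1, 15.0.1 and 17.0.1 of that book supply Harris recurrence, ergodicity, geometric ergodicity and the law of large numbers.

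Our aim is a proof that needs neither the density nor the theory. We fix the random steps of one iteration and let the distance of the parent vary. Beyond a random threshold nothing is resampled, so all parents make the same move. It follows that, for $y$ large, the whole interval of distances $[0,y]$ is sent into $[0,y+\xi]$, where $\xi$ is one random variable with negative mean. Two runs therefore return to the constraint together, and there they can be merged. Apart from elementary measure theory, the only result we quote is Birkhoff's ergodic theorem, and it is used only for the divergence.

Several ingredients come from earlier work. Minorizing by an infimum of translated densities is done in \cite{ch}; we do it before selection rather than after. Merging two chains on a small set is classical, see \cite{rosenthal}. Following the larger of two copies is the method of \cite{lt,dms} for stochastically ordered chains, and dominating processes appear in perfect simulation \cite{kendall}; we need no stochastic ordering. The weighted distance and the construction of the invariant measure by a Cauchy sequence follow Hairer and Mattingly \cite{hm} and Ca\~nizo and Mischler \cite{cm}. The passage from convergence in total variation to Birkhoff's theorem is standard, see \cite[Section~8]{forre}.

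Section~\ref{sec:setting} defines the algorithm. Section~\ref{sec:dist} gives an upper and a lower bound on the distribution of the selected step. Section~\ref{sec:main} proves ergodicity and divergence. Section~\ref{sec:examples}, which the proof does not use, treats isotropic steps and gives two examples concerning the hypotheses.

\subsection*{Notations}
We write $\N=\{0,1,\dots\}$, $\R_+=[0,\infty)$, $[1..\lambda]=\{1,\dots,\lambda\}$, $x\vee y=\max(x,y)$ and $x^\pm=(\pm x)\vee0$. The $k$th coordinate of a vector $\bs{v}$ is $[\bs{v}]_k$, and $\mu_+$ is the Lebesgue measure on $\R_+$. All sets and functions are Borel. For a signed measure $\mu$ and a function $W\ge1$ we put $\|\mu\|_W=\int W\,d|\mu|$, so that $\|\mu\|_1$ is the total variation norm. If $U$ and $U'$ have distributions $\mu$ and $\mu'$, the contributions of the event $\{U=U'\}$ cancel in $\mu-\mu'$, whence
\begin{equation}\label{eq:coupling}
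\|\mu-\mu'\|_W\le\E\big((W(U)+W(U'))\ind_{U\ne U'}\big).
\end{equation}

\section{Problem setting and algorithm definition}\label{sec:setting}

Let $n\ge2$, $\lambda\ge2$ and $\theta\in(0,\pi/2)$. The problem on $\R^n$ is
\begin{equation}\label{eq:problem}
\text{maximize } f(\bs{v})=[\bs{v}]_1\quad\text{subject to}\quad g(\bs{v})=[\bs{v}]_1\cos\theta+[\bs{v}]_2\sin\theta\le0 .
\end{equation}
The random steps $\M_t^{i,j}$, for $i\in[1..\lambda]$ and $j,t\in\N$, are independent copies of a vector $\M$ with distribution $H$. As in \cite[Propositions 2 and 3]{ch}, \emph{we assume throughout that $H$ has a continuous and strictly positive density $h$.} In particular $q:=\Prob(g(\M)\le0)$ lies in $(0,1)$.

The step-size $\sigma>0$ is constant and the initial parent $\X_0$ is feasible. The normalized distance from the parent $\X_t$ to the constraint is $\delta_t:=-g(\X_t)/\sigma$. The $i$th feasible step is the first of $\M_t^{i,0},\M_t^{i,1},\dots$ at which $g\le\delta_t$. Let $\best(\bs{v}_1,\dots,\bs{v}_\lambda)$ be the $\bs{v}_i$ with the largest value of $f$, ties going to the smallest index. The selected step $\Ms_t$ is the best of the $\lambda$ feasible steps, and
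\begin{equation}\label{eq:update}
\X_{t+1}=\X_t+\sigma\Ms_t,\qquad \delta_{t+1}=\delta_t-g(\Ms_t).
\end{equation}
The step $\Ms_t$ is a fixed function of $\delta_t$ and of the fresh array $(\M_t^{i,j})_{i,j}$. Hence $(\delta_t)_{t\in\N}$ is a homogeneous Markov chain on $\R_+$. We denote its kernel by $P$. A subscript on $\Prob$ or $\E$ gives the value or the distribution of $\delta_0$.

\section{Distribution of the selected step}\label{sec:dist}

Consider the array $(\M^{i,j})_{i,j}$ of a single iteration. For every $x\ge0$, let $\Ms(x)$ be the step that a parent at distance $x$ selects from this array. Thus $x-g(\Ms(x))$ has distribution $P(x,\cdot)$. Put
\[
\Sel:=\best(\M^{1,0},\dots,\M^{\lambda,0}),\qquad R:=\max_i g(\M^{i,0}).
\]
No step is resampled when $x\ge R$, so
\begin{equation}\label{eq:far}
\Ms(x)=\Sel\quad\text{whenever }x\ge R .
\end{equation}
The first lemma controls the selected step at all distances at once.

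\begin{lemma}\label{lm:upper}
For every function $\varphi:\R^n\to\R_+$,
\[
\E\sup_{x\ge0}\varphi(\Ms(x))\le q^{-\lambda}\,\E\varphi(\Sel)\le\lambda q^{-\lambda}\,\E\varphi(\M).
\]
\end{lemma}

\begin{myproof}
For $\bs{j}\in\N^\lambda$, let $\Sel_{\bs{j}}=\best(\M^{1,j_1},\dots,\M^{\lambda,j_\lambda})$, and let $\Omega_{\bs{j}}$ be the event that $g(\M^{i,k})>0$ for all $i$ and all $k<j_i$. A rejected step always has $g>0$, so the supremum is at most $\sum_{\bs{j}}\varphi(\Sel_{\bs{j}})\ind_{\Omega_{\bs{j}}}$. The vector $\Sel_{\bs{j}}$ is distributed as $\Sel$ and is independent of $\Omega_{\bs{j}}$, and $\sum_{\bs{j}}\Prob(\Omega_{\bs{j}})=\sum_{\bs{j}}\prod_i(1-q)^{j_i}=q^{-\lambda}$. This gives the first inequality. The second follows from $\varphi(\Sel)\le\sum_i\varphi(\M^{i,0})$.
\end{myproof}

For a lower bound it is enough to consider iterations without resampling.

\begin{lemma}\label{lm:lower}
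For every $m>0$ there is a measure $\nu_m$ on $\R_+$, of mass less than $1$, such that $P(x,\cdot)\ge\nu_m$ for all $x\in[0,m]$, and $\nu_m(A)>0$ whenever $\mu_+(A)>0$.
\end{lemma}

\begin{myproof}
The function $h_m(\bs{v}):=\min_{0\le x\le m}h(\bs{v}+x\nabla g)$ satisfies $0<h_m\le h$. Substitute $\bs{v}_i=\M^{i,0}-x\nabla g$. Since $g(\nabla g)=1$ and $\best$ commutes with translations, for $x\le m$ we get
\begin{align*}
P(x,A)&\ge\Prob\big(R\le x,\ x-g(\Sel)\in A\big)\\
&\ge\int_{\{g\le0\}^\lambda}\ind_A\big(-g(\best(\bs{v}_1,\dots,\bs{v}_\lambda))\big)\prod_{i=1}^\lambda h_m(\bs{v}_i)\,d\bs{v}_i=:\nu_m(A).
\end{align*}
The mass of $\nu_m$ is at most $q^\lambda<1$. The integrand is positive when all the $-g(\bs{v}_i)$ lie in $A$, and this is a set of positive measure if $\mu_+(A)>0$.
\end{myproof}

\section{Divergence of the $(1,\lambda)$-ES with constant step-size}\label{sec:main}

We use the following conditions:
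\begin{gather}
\E\, g(\M)^+<\infty\quad\text{and}\quad\lim_{x\to\infty}\E\big(g(\Ms_t)\mid\delta_t=x\big)\in(0,\infty),\tag{A}\label{eq:A}\\
\E\exp(-\beta g(\M))<\infty\quad\text{for some }\beta>0.\tag{B}\label{eq:B}
\end{gather}
The limit condition in \eqref{eq:A} is condition (15) of \cite{ch}. It is combined there with $\E|g(\M)|<\infty$ for ergodicity, and with $\E\exp(g(\M))<\infty$ for divergence. Either combination implies \eqref{eq:A}. For geometric ergodicity, the statement in \cite{ch} asks for $\E\exp(g(\M))<\infty$, whereas its proof assumes $\E\exp(\beta|g(\M)|)<\infty$ for small $\beta$. Condition \eqref{eq:B} is weaker than the latter. The printed condition controls the wrong tail and does not suffice (Example~\ref{ex:sign}).

We recall the vocabulary of \cite{mt}. A set $A$ is \emph{accessible} if $\sum_{t\ge1}P^t(x,A)>0$ for every $x$. The chain is \emph{$\mu_+$-irreducible} if all sets with $\mu_+(A)>0$ are accessible. If $P(x,\cdot)\ge\nu\ne0$ for all $x\in C$, then $C$ is \emph{small}; if also $\nu(C)>0$, the chain is (strongly) \emph{aperiodic}. An irreducible chain is \emph{positive Harris recurrent} if it has an invariant probability measure and, from every starting point, almost surely visits each accessible set infinitely often.

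The first proposition is \cite[Proposition~2]{ch}, with the exponential condition corrected.

\begin{proposition}\label{pr:ergodic}
Consider the $(1,\lambda)$-ES of Section~\ref{sec:setting}, and let $V_\alpha(x)=e^{\alpha x}$.
\begin{enumerate}
\item[(i)] The chain $(\delta_t)_{t\in\N}$ is $\mu_+$-irreducible and aperiodic, and compact sets are small.
\item[(ii)] Under \eqref{eq:A}, it is positive Harris recurrent with a unique invariant probability measure $\pi$, and it is ergodic: $\|P^t(x,\cdot)-\pi\|_1\to0$ for every $x\ge0$.
\item[(iii)] Under \eqref{eq:A} and \eqref{eq:B}, it is $V_\alpha$-geometrically ergodic for all small $\alpha>0$: we have $\int V_\alpha\,d\pi<\infty$, and there are $C<\infty$ and $\rho<1$ such that
\[
\|P^t(x,\cdot)-\pi\|_{V_\alpha}\le C\rho^tV_\alpha(x)\qquad\text{for all }x\ge0,\ t\in\N .
\]
\end{enumerate}
\end{proposition}

\begin{myproof}
Part (i) is immediate from Lemma~\ref{lm:lower}, since $m$ is arbitrary and $\nu_m([0,m])>0$.

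\medskip\noindent\emph{Step 1: one increment bounds all runs.}
We have $g(\Ms(x))\le R$, by \eqref{eq:far} if $x\ge R$ and by feasibility otherwise. Since $\E R^+<\infty$, Fatou's lemma and \eqref{eq:far} give $\E g(\Sel)\ge\lim_{x\to\infty}\E g(\Ms(x))>0$. So $g(\Sel)$ is integrable, and by Lemma~\ref{lm:upper} so is $D:=\sup_x g(\Ms(x))^-$. For $m>0$ put
\[
\xi:=\max\big(-g(\Sel),\ D-(m-R)^+\big).
\]
Then
\begin{equation}\label{eq:envelope}
x-g(\Ms(x))\le y+\xi\qquad\text{whenever }0\le x\le y\text{ and }y\ge m .
\end{equation}
Indeed, if $x\ge R$ the left-hand side is $x-g(\Sel)$. If $x<R$ it is at most $\min(y,R)+D=y+D-(y-R)^+$.

Now $-g(\Sel)\le\xi\le D$, and $\xi\to-g(\Sel)$ as $m\to\infty$. By dominated convergence we can fix $m$ such that $\E\xi<0$. Under \eqref{eq:B}, Lemma~\ref{lm:upper} also gives $\E e^{\beta D}<\infty$. As $(e^{\alpha\xi}-1)/\alpha$ decreases to $\xi$ when $\alpha\downarrow0$, we then have $\E e^{\alpha\xi}<1$ for all small $\alpha\in(0,\beta]$. Take
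\begin{align*}
&V(x)=x, && r=1, && \epsilon=-\E\xi &&\text{for (ii)},\\
&V=V_\alpha, && r=V_\alpha, && \epsilon=1-\E e^{\alpha\xi} &&\text{for (iii)}.
\end{align*}
In both cases $\epsilon>0$, the number $b:=\E V(m+D)$ is finite, and
\begin{equation}\label{eq:drift}
\E V(y+\xi)=V(y)-\epsilon\,r(y).
\end{equation}

\noindent\emph{Step 2: coupling two runs.}
Let $\eta\in(0,1)$ be the mass of $\nu_m$. Define a Markov chain $(\delta_t,\delta_t')$ which moves from $(x,y)$ to $(x',y')$ as follows.
\begin{itemize}
\item If $x=y$ or $x\vee y>m$, both coordinates use the same array of random steps.
\item Otherwise, with probability $\eta$, they move to a common point drawn from $\nu_m/\eta$. With probability $1-\eta$ they move independently, according to $(P(x,\cdot)-\nu_m)/(1-\eta)$ and $(P(y,\cdot)-\nu_m)/(1-\eta)$.
\end{itemize}
Each coordinate is a Markov chain with kernel $P$. Put $K:=(2b+\epsilon r(m))/\eta$ and $d(x,y):=(K+V(x\vee y))\ind_{x\ne y}$. Then
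\begin{equation}\label{eq:key}
\E\,d(x',y')\le d(x,y)-\epsilon\,r(x\vee y)\ind_{x\ne y}.
\end{equation}
For $x=y$ both sides vanish. For $x\ne y$ and $x\vee y>m$, \eqref{eq:envelope} gives $x'\vee y'\le(x\vee y)+\xi$, and \eqref{eq:drift} applies. In the remaining case,
\[
\E\,d(x',y')\le(1-\eta)K+\E V(x')+\E V(y')\le(1-\eta)K+2b=K-\epsilon r(m),
\]
which is at most the right-hand side of \eqref{eq:key}.

\medskip\noindent\emph{Step 3: convergence.}
In case (ii), summing \eqref{eq:key} over time and using \eqref{eq:coupling} gives, for initial distributions $\mu$ and $\mu'$ with finite means,
\[
\sum_{t\in\N}\|\mu P^t-\mu'P^t\|_1\le2\sum_{t\in\N}\Prob(\delta_t\ne\delta_t')\le\frac2\epsilon\,\E\,d(\delta_0,\delta_0')<\infty .
\]
Take $\delta_0=x$ and $\delta_0'\sim P(x,\cdot)$, whose mean is at most $x+\E D$. We find that $(P^t(x,\cdot))_t$ is a Cauchy sequence in total variation. Its limit $\pi$ is a probability measure, and it is invariant because $\mu\mapsto\mu P$ is continuous. Taking $\delta_0=x$ and $\delta_0'=y$ shows that $\pi$ does not depend on $x$. Any invariant probability measure $\pi'$ satisfies $\pi'=\pi'P^t\to\pi$, so $\pi$ is unique.

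In case (iii), $d(x,y)\le(K+1)\,r(x\vee y)\ind_{x\ne y}$. So \eqref{eq:key} gives $\E\,d(x',y')\le\rho\,d(x,y)$ with $\rho=1-\epsilon/(K+1)$. Taking again $\delta_0=x$ and $\delta_0'\sim P(x,\cdot)$, we get from \eqref{eq:coupling}
\[
\|P^s(x,\cdot)-P^{s+1}(x,\cdot)\|_{V_\alpha}\le2\,\E\,d(\delta_s,\delta_s')\le2\rho^s\big(K+\E e^{\alpha D}\big)V_\alpha(x).
\]
Summing over $s\ge t$ proves the bound in (iii). Its case $t=0$ gives $\int V_\alpha\,d\pi<\infty$.

\medskip\noindent\emph{Step 4: a zero--one law and Harris recurrence.}
Let $B$ be a shift-invariant event of the sequence $(\delta_t,\Ms_t)_{t\in\N}$, and let $u(x)=\Prob_x(B)$. Let $\mathcal F_t$ be generated by the random steps of the iterations before $t$. The Markov property gives $\Prob_x(B\mid\mathcal F_t)=u(\delta_t)$. Hence $u(x)=\E_xu(\delta_t)\to\int u\,d\pi$, so $u$ is constant. Then $B$ is independent of every $\mathcal F_t$, and thus of itself. Therefore
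\begin{equation}\label{eq:01}
\Prob_x(B)=0\text{ for all }x,\qquad\text{or}\qquad\Prob_x(B)=1\text{ for all }x .
\end{equation}
If $A$ is accessible, then $\pi(A)=\int\sum_{t\ge1}2^{-t}P^t(x,A)\,\pi(dx)>0$. The event that $A$ is visited infinitely often is shift-invariant and has probability at least $\lim_tP^t(x,A)=\pi(A)$. By \eqref{eq:01} it has probability $1$.
\end{myproof}

We turn to the divergence, \cite[Proposition~3]{ch}. Birkhoff's theorem \cite{kallenberg} states that if a sequence $(\zeta_t)$ is stationary and its shift-invariant events have probability $0$ or $1$, then $\frac1t\sum_{s<t}\varphi(\zeta_s)\to\E\varphi(\zeta_0)$ almost surely whenever $\varphi(\zeta_0)$ is integrable. By truncation, this holds whenever $\E\varphi(\zeta_0)$ exists in $[-\infty,\infty]$.

\begin{proposition}\label{pr:lln}
Consider the $(1,\lambda)$-ES of Section~\ref{sec:setting} and assume \eqref{eq:A}. For every feasible $\X_0$,
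\begin{equation}\label{eq:rate}
\frac{[\X_t-\X_0]_1}{t}\ \xrightarrow[t\to\infty]{a.s.}\ \sigma\,\E_\pi[\Ms_0]_1
\end{equation}
whenever the right-hand side exists in $[-\infty,\infty]$. It exists and is finite if $\E|[\M]_1|<\infty$. It exists and is strictly positive if $\E_\pi[\Ms_0]_2<0$.
\end{proposition}

\begin{myproof}
Under $\Prob_\pi$ the sequence $(\delta_t,\Ms_t)$ is stationary, and by \eqref{eq:01} Birkhoff's theorem applies to it. Hence $\frac1t\sum_{s<t}[\Ms_s]_1\to\E_\pi[\Ms_0]_1$ almost surely under $\Prob_\pi$. This event is shift-invariant, so by \eqref{eq:01} it is almost sure under every $\Prob_x$. With \eqref{eq:update} this proves \eqref{eq:rate}. The finiteness claim follows from Lemma~\ref{lm:upper}.

As $g(\Sel)$ is integrable, Lemma~\ref{lm:upper} also shows that $g(\Ms_0)$ is integrable under $\Prob_\pi$. The averages $\frac1t\sum_{s<t}g(\Ms_s)=(\delta_0-\delta_t)/t$ tend to $0$ in probability under $\Prob_\pi$, because $\delta_t\sim\pi$ for all $t$. Birkhoff's theorem therefore gives
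\begin{equation}\label{eq:balance}
\E_\pi\,g(\Ms_0)=0 .
\end{equation}
So if $\E_\pi[\Ms_0]_2<0$, then $\E_\pi[\Ms_0]_1$ exists and equals $-\tan\theta\,\E_\pi[\Ms_0]_2>0$.
\end{myproof}

The statement in \cite{ch} does not mention the existence of the expectation in \eqref{eq:rate}. It is needed for the formula to have a meaning, and it does not follow from the other hypotheses (Example~\ref{ex:mean}).

\section{Application to More Specific Distributions}\label{sec:examples}

Suppose that $\E|g(\M)|<\infty$. By \eqref{eq:far}, Lemma~\ref{lm:upper} and dominated convergence, the limit in \eqref{eq:A} exists and equals $\E g(\Sel)$. Condition \eqref{eq:A} then reduces to $\E g(\Sel)>0$, which concerns only the unconstrained algorithm. For isotropic steps, considered in \cite[Section~5]{ch}, both this condition and the sign of the rate follow from reflections.

\begin{proposition}
Consider the $(1,\lambda)$-ES of Section~\ref{sec:setting}. If $H$ is isotropic and $\E\|\M\|<\infty$, then \eqref{eq:A} holds and the limit in \eqref{eq:rate} is finite and strictly positive.
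\end{proposition}

\begin{myproof}
Reversing the second coordinate of all steps preserves their distribution and their ranking, so $\E[\Sel]_2=0$. Thus $\E g(\Sel)=\cos\theta\,\E\max_i[\M^{i,0}]_1$. This is positive, since the maximum is taken over $\lambda\ge2$ independent copies of a centred, non-constant variable.

Let $\bs{u}=(\sin\theta,-\cos\theta,0,\dots,0)$, which is orthogonal to $\nabla g$, and note that $f(\bs{v})=g(\bs{v})\cos\theta+(\bs{u}\cdot\bs{v})\sin\theta$. Under $\Prob_\pi$, write $p_i+w_i$ for this decomposition at the $i$th feasible step of iteration $0$. Let $I$ maximize $p_i+w_i$ and let $J$ maximize $p_i-w_i$. Adding $p_I+w_I\ge p_J+w_J$ and $p_J-w_J\ge p_I-w_I$ gives $w_I\ge w_J$. The inequality is strict when the $p_i$ are close together and the $w_i$ far apart, which has positive probability. The reflection reversing $\bs{u}$ preserves $H$ and $g$, so $w_J$ is distributed as $-w_I$. Hence $\E_\pi w_I>0$, this variable being integrable by Lemma~\ref{lm:upper}. Finally $\E_\pi p_I=0$ by \eqref{eq:balance}, and $[\Ms_0]_1=p_I+w_I$.
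\end{myproof}

Two examples justify our departures from the printed statements of \cite{ch}. In both, $\M$ has independent coordinates $c+G,T,N_3,\dots,N_n$ in an orthonormal basis beginning with $\nabla g,\bs{u}$. The $N_k$ are standard normal, $G$ and $T$ have continuous positive densities, and $c>\lambda\E|G|$. Then $g(\M)=c+G$ is integrable and $\E g(\Sel)\ge c-\lambda\E|G|>0$, so \eqref{eq:A} holds.

\begin{example}\label{ex:sign}
Let $T$ be normal, and let $G$ have density proportional to $e^{-s^2}$ for $s\ge0$ and to $(1-s)^{-3}$ for $s\le0$. Then $\E\exp(g(\M))<\infty$, so all the printed hypotheses of \cite[Proposition~2]{ch} hold. As $s\to\infty$, the event $R<-s$ has probability of order $s^{-2\lambda}$, and it forces $\delta_1>s$ whatever $\delta_0$ is. Hence $\int V_\alpha\,d\pi=\E_\pi e^{\alpha\delta_1}=\infty$, and the chain is not $V_\alpha$-geometrically ergodic for any $\alpha>0$.
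\end{example}

\begin{example}\label{ex:mean}
Let $G$ be normal, so that $g(\M)$ has all exponential moments, and let $T$ have density proportional to $(1+|s|)^{-1-1/\lambda}$. With probability of order $1/s$, the $\lambda$ first attempts all satisfy $-1\le c+G\le0$ and $T>s$. In that case $[\Ms_0]_1>s\sin\theta-1$. Replacing $T>s$ by $T<-s$ gives $[\Ms_0]_1<-s\sin\theta$ with the same probability. Both the positive and the negative part of $[\Ms_0]_1$ have infinite mean, so the right-hand side of \eqref{eq:rate} is undefined.
\end{example}

\section{Discussion}

The proof simplifies that of \cite{ch} in two independent ways. The first is to view an iteration as one random map of all distances. The identity \eqref{eq:far} and Lemmas~\ref{lm:upper} and~\ref{lm:lower} then replace the density of the selected step, its continuity in the distance, and the interchanges of limits with power series. A reader willing to quote \cite{mt} could stop after Step~1, since \eqref{eq:envelope} with $x=y$, \eqref{eq:drift} and $b<\infty$ already give both drift conditions.

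The second is that \eqref{eq:envelope} also holds for $x<y$, which makes those quotations unnecessary. The elementary arguments of \cite{hm,cm} weight a pair of states by the sum $V(x)+V(y)$. They need the decrease of $V$ far away to outweigh its possible increase near the origin. Condition \eqref{eq:A} does not ensure this for $V(x)=x$, because the decrease tends to the constant $\E g(\Sel)$. With the weight $V(x\vee y)$ the run near the constraint costs nothing, and the single inequality \eqref{eq:key} covers first moments and exponential moments alike.

The argument uses the constant step-size through the additive update \eqref{eq:update}. With step-size adaptation, as in \cite{cah15}, the normalized distance is also rescaled at each iteration, and we have not examined whether a bound like \eqref{eq:envelope} survives.

\end{document}
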